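# A Computer-free Proof of Tightness of $\mathbb L_4$ on the Forbidden Minors for Treewidth Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rowland, Pacchiano and Weller (2017) showed that, among all signings of the four minimal forbidden minors for treewidth at most 3, only the odd-$K_5$ admits a binary pairwise model for which the Sherali-Adams relaxation $\mathbb L_4$ is not tight. Their proof enumerates vertices of many polytopes and solves a linear program for each. We give a self-contained proof that needs no computation. Clamping two variables settles $K_5$ and the Wagner graph. The octahedron and the pentagonal prism both reduce to one statement about six variables on a circle, which we prove by uncrossing walks. We also give an explicit planar model for which $\mathbb L_4$ is not tight.

## 1 INTRODUCTION

Finding a most likely configuration of a binary pairwise graphical model is NP-hard. A standard remedy is to optimize over the Sherali-Adams polytope $\mathbb L_r$, which asks only for consistent distributions on sets of at most $r$ variables. The relaxation is *tight* for a model if its optimum equals the true optimum.

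### 1.1 Treewidth and Forbidden Minors

Treewidth at most $r-1$ guarantees tightness of $\mathbb L_r$ (Wainwright and Jordan, 2004). For $r=2,3$, no other graph is tight for all potentials (Weller, 2016). Treewidth at most 3 has four minimal forbidden minors: $K_5$, the octahedron, the Wagner graph and the pentagonal prism (Arnborg et al., 1990). The main result of Rowland et al. (2017, Theorem 12) shows that three of them do not obstruct tightness at all.

**Theorem 1.** *$\mathbb L_4$ is tight for all potentials on the octahedron, the Wagner graph and the pentagonal prism. It is tight for all potentials respecting a given signing of $K_5$ if and only if that signing cannot be flipped to the odd-$K_5$, in which every edge is repulsive.*

The original proof is by computer. For each orbit of signings and each vertex of the marginal polytope, it lists the extreme rays of a cone of potentials, then solves an LP for each ray. For the prism these cones lie in dimension 25. We know of no other proof.

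### 1.2 Main Contributions

We prove Theorem 1 with no enumeration of signings, rays or facets. In §3 we recall a clamping argument. In §4 we state our main tool, a tightness result for six variables on a circle, which is proved in the Appendix. In §5 we deduce Theorem 1 and give a non-tight planar model.

Apart from elementary facts about submodularity, the only outside result we use is that a system of difference constraints is solvable when it has no negative cycle.

### 1.3 Related Work

Clamping is the standard conditioning argument for lift-and-project methods (Lovász and Schrijver, 1991). The case of one distinguished variable is treated by Weller et al. (2016) and Rowland et al. (2017, Theorem 3).

The Appendix is modeled on cut conditions for packing curves on surfaces (Lins, 1981; Schrijver, 1989; Frank and Schrijver, 1992; de Graaf and Schrijver, 1997). Lemma 4 is a weighted, periodic form of the min-plus formula for the Demazure product (Tiskin, 2015; Pflueger, 2022). Lemma 5 is the classical comparison of couplings under a Monge cost (see Hoffman, 1963). We prove directly the versions we need.

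## 2 BACKGROUND AND PRELIMINARIES

We use variables $x_v\in\{\pm1\}$ and minimize a cost
$$f(x)=-\sum_v\theta_vx_v-\sum_{uv\in E}W_{uv}x_ux_v .$$
An edge is *attractive* if $W_{uv}\ge0$ and *repulsive* otherwise. *Flipping* a set of variables negates them, which changes the signs of the edges leaving the set. A signed graph is *balanced* if some flipping makes every edge attractive. Equivalently, every cycle has an even number of repulsive edges. We write $[\cdot]$ for an indicator.

The local distributions of a point of $\mathbb L_4$ define a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most 4. On any four variables it is a true expectation. Hence **$\tilde{\mathbb E}$ preserves every pointwise inequality that involves at most four variables.**

Tightness for $f$ means that $\tilde{\mathbb E}f\ge\min f$ for every such functional. This property is unchanged by flipping.

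## 3 CLAMPING TWO VARIABLES

**Lemma 2.** *Let $S$ be a set of two variables, and let every monomial of $f$ contain at most two variables outside $S$. Suppose that each assignment to $S$ leaves a balanced pairwise model, once edges of weight zero are omitted. Then $\tilde{\mathbb E}f\ge\min f$.*

*Proof.* Condition on an assignment to $S$ of positive probability. This gives consistent singleton and pair distributions on the other variables. Flip so that the remaining edges are attractive, and let $p_v$ be the conditional probability that $x_v=1$.

Draw $\xi$ uniformly from $[0,1]$, and set $x_v=1$ exactly when $\xi\le p_v$. This preserves the singleton marginals. Each pair disagrees with probability $|p_u-p_v|$, the least that those marginals allow. So the conditional value of $\tilde{\mathbb E}f$ is at least the expected cost of a true configuration. Average over the assignments to $S$. □

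## 4 BAND MODELS

Fix $\kappa\in\{\pm1\}$, and extend six variables $x_1,\dots,x_6$ to all integer indices by
$$x_{t+6}=-x_t\quad(t\text{ odd}),\qquad x_{t+6}=\kappa x_t\quad(t\text{ even}).$$
A *band model* is a cost $f=\sum_{t=1}^6f_t(x_{t-1},x_t,x_{t+1})$ in which each term is submodular in its outer arguments:
$$f_t(+,y,+)+f_t(-,y,-)\le f_t(+,y,-)+f_t(-,y,+)\qquad(y=\pm1).\tag{1}$$

**Proposition 3.** *Every band model satisfies $\tilde{\mathbb E}f\ge\min f$.* Proof in the Appendix, §7–§9.

The idea is to draw a configuration as a closed walk, on a Klein bottle if $\kappa=1$ and on a torus if $\kappa=-1$. The local distributions can be glued into a random walk, which may fail to close up. We glue so that walks cross as much as possible. The constraints of $\mathbb L_4$ then guarantee enough crossings to reach closed walks by uncrossing, and by (1) uncrossing never increases the cost.

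## 5 TIGHTNESS ON THE FORBIDDEN MINORS

### 5.1 Proof of Theorem 1

**The graph $K_5$.** If some triangle is balanced, clamp the other two vertices and apply Lemma 2. Otherwise, flip so that the four edges at one vertex are repulsive. Since every triangle is unbalanced, all edges are now repulsive.

For this signing, write $y_v=(1+x_v)/2$ and maximize
$$\sum_vy_v-\sum_{uv\in E}y_uy_v .\tag{2}$$
The true maximum is 1. On each set of at most four variables, give probability $1/4$ to each assignment with exactly one $y_v=1$, and give the rest to the zero assignment. These distributions are consistent and score $5/4$.

**The Wagner graph.** This is the cycle $0,1,\dots,7$ with chords $04,15,26,37$. By Lemma 2, it suffices to flip so that two vertices meet all repulsive edges.[^1] First make $01,12,\dots,67$ attractive. Flipping $H=\{0,1,2,3\}$ changes the signs of $70$, $34$ and all four chords.

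- Suppose $70$ is repulsive. If at most one of $15,26,37$ is repulsive, take $0$ and an end of that chord. Otherwise flip $H$, and do the same with $4$ in place of $0$.
- Suppose $70$ is attractive. If at most two chords are repulsive, take an end of each. Otherwise, by rotation, we may assume that $15,26,37$ are repulsive. Flip $H$ and take $\{0,4\}$.

**The octahedron.** Label the vertices $x_1,\dots,x_6$ so that $x_t$ is opposite $x_{t+3}$. The triangles generate the cycle space, so if all are balanced then Lemma 2 applies. Otherwise we may take $x_1x_3x_5$ to be unbalanced.

Flip so that $x_1x_3$, $x_3x_5$, $x_2x_4$ and $x_4x_6$ are attractive. Then $x_5x_1$ is repulsive. Put $\kappa=1$ if $x_6x_2$ is attractive, and $\kappa=-1$ otherwise. Every pair $x_{t-1},x_{t+1}$ now interacts attractively, so Proposition 3 applies.

**The pentagonal prism.** Let the pentagons be $a_0\dots a_4$ and $b_0\dots b_4$, with rungs $a_ib_i$. If both pentagons are balanced, make them attractive. After flipping one whole pentagon if necessary, at most two rungs are repulsive, and Lemma 2 applies.

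Otherwise, say the first pentagon is unbalanced. Flip so that all pentagon edges are attractive except $a_4a_0$ and possibly $b_0b_1$. Put $\kappa=1$ if $b_0b_1$ is attractive, and $\kappa=-1$ otherwise. Set
$$(x_1,\dots,x_6)=(a_0,b_1,a_2,b_3,a_4,b_0).$$
The other vertices $a_1,b_2,a_3,b_4$ have neighborhoods $\{x_{t-1},x_t,x_{t+1}\}$ for $t=2,3,4,5$ respectively. For each of them, replace the sum of the terms containing it by the minimum of that sum over its two values.

This preserves $\min f$. It does not increase $\tilde{\mathbb E}f$, since each replacement is an inequality in four variables. The new terms satisfy (1), because the edges to $x_{t\pm1}$ are attractive and partial minimization preserves submodularity.

Put the edges $b_0b_1$ and $a_0b_0$ into $f_1$, the edge $a_4a_0$ into $f_6$, and the singleton term of $x_t$ into $f_t$. The result is a band model, and Proposition 3 completes the proof. □

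### 5.2 Discussion: A Non-tight Planar Model

Rowland et al. (2017, §5.4) observe that some planar model must be non-tight unless P = NP, but do not identify one. The square antiprism is an example. It has vertex set $\mathbb Z_8$, with $i$ adjacent to $i\pm1$ and $i\pm2$. On this graph the maximum of (2) is the independence number, which is 2; this is a web inequality (Trotter, 1975).

Take a set $T$ of at most four vertices, containing $e$ non-adjacent pairs. Define the law of $\{v\in T:y_v=1\}$ as follows.

- Each non-adjacent pair has probability $1/11$.
- A singleton with $d$ non-neighbors in $T$ has probability $(3-d)/11$.
- The empty set has probability $(11-3|T|+e)/11$.

These numbers are non-negative, since $d\le3$ and there is no 4-clique. The laws are consistent, because their moments do not depend on $T$. They score $24/11>2$.

## 6 CONCLUSION

Theorem 1 follows from clamping together with one uncrossing result on six variables. The square antiprism must contain a minimal forbidden minor for tightness of $\mathbb L_4$ other than $K_5$. We have not determined whether it is itself minimal.

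[^1]: Sivaraman (2014) states that three vertices are needed when exactly the four chords are repulsive. However, flipping $\{0,1,2,3\}$ in that signing leaves only $70$ and $34$ repulsive.

---

# APPENDIX: SUPPLEMENTARY MATERIAL

The proof of Proposition 3 has three parts. Throughout, we fix a band model $f$ and a functional $\tilde{\mathbb E}$.

- §7 Walks, Curves and Uncrossing
- §8 Proof of Proposition 3 for $\kappa=1$
- §9 Proof of Proposition 3 for $\kappa=-1$

## 7 Walks, Curves and Uncrossing

### 7.1 Configurations as Walks

Call integers *levels*, and elements of $\mathbb Z+\frac12$ *positions*. A level has *spin* $+1$ if it is $0$ or $1$ modulo 4, and spin $-1$ otherwise.

Given a configuration $x$, choose a level $h_0$ that is even and has spin $x_0$, and define
$$h_{t+1}-h_t=(-1)^tx_tx_{t+1}.\tag{3}$$
Then $h_t\equiv t\pmod 2$, and $h_t$ has spin $x_t$. The position $s_t=(h_t+h_{t+1})/2$, taken modulo 4, encodes the pair $(x_t,x_{t+1})$.

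Say that level $g$ is *active* in step $t$ if $g\equiv t\pmod2$. A *walk* is any sequence of positions $s_0,\dots,s_6$ which, in each step $t$ from time $t-1$ to time $t$, either stays put or crosses the adjacent active level. The walk of $x$ crosses $h_t$ exactly when $x_{t-1}\ne x_{t+1}$. The *translates* of a walk are its shifts by multiples of 4.

Step $t$ of any walk encodes three spins, so $f_t$ assigns it a cost. Condition (1) says that at each active level, the two ways of staying cost no more in total than the two ways of crossing.

Call a pair of positions $(r,s)$ *closed* if
$$s\equiv-r\pmod4\quad(\kappa=1),\qquad\qquad s\equiv r+2\pmod4\quad(\kappa=-1).$$
A walk comes from a configuration exactly when $(s_0,s_6)$ is closed. Its cost is then at least $\min f$.

### 7.2 Curves

Form a directed grid on the points $(t,g)\in\mathbb Z^2$, with *horizontal* arcs $(t-1,g)\to(t,g)$ and *vertical* arcs $(t,g)\to(t,g\pm1)$. A *curve* is a finite sequence of consecutive arcs. For a walk, put
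$$N(t,g)=\lceil(g-s_t)/4\rceil .$$
Then $|N(P)-N(Q)|$ counts the translates that pass below exactly one of the points $P,Q$.

For an arc $PQ$, the difference $N(P)-N(Q)$ depends on at most three consecutive variables. It vanishes for a horizontal arc at an inactive level. Give the arc the *length*
$$d(P,Q)=\tilde{\mathbb E}\,|N(P)-N(Q)| .$$
By linearity there is also a function $m$ on the grid, unique up to a constant, with
$$m(Q)-m(P)=\tilde{\mathbb E}\,\big(N(Q)-N(P)\big).$$
In particular, $m(t,g+1)-m(t,g)$ is the probability that $s_t\equiv g+\frac12\pmod 4$, and $m(t,g+4)=m(t,g)+1$.

For a random walk, the *mass* of a set of walks is the expected number of translates in that set. Define
$$D(i,j)=\mathbb E\,|N(0,i)-N(6,j)| .$$
This depends only on the random pair of endpoints, and $D(i+4,j+4)=D(i,j)$.

### 7.3 Crossing and Uncrossing

**Lemma 4.** *There is a random walk of expected cost at most $\tilde{\mathbb E}f$ such that each $s_t$ has the law modulo 4 prescribed by $\tilde{\mathbb E}$, and each $D(i,j)$ equals the length of some curve from $(0,i)$ to $(6,j)$.*

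*Proof.* We build the walk one step at a time, treating all translates alike. Let $g$ be active in step $t$. Suppose $\tilde{\mathbb E}$ gives mass $u$ to crossing $g$ upward and mass $u'$ to crossing it downward.

From the walks at $g-\frac12$, take mass $u$ with the lowest starting positions $s_0$. From those at $g+\frac12$, take mass $u'$ with the highest. Pool them. Send the mass $u$ of the pool with the lowest starting positions to $g+\frac12$, and the rest to $g-\frac12$. Walks outside the pool stay put.

The new positions have the prescribed masses. Compared with $\tilde{\mathbb E}$, equal amounts of the two crossings may have been replaced by the two stays. By (1), this does not increase the cost.

Fix $i$, and call a walk *low* if $s_0<i$. Let $U_t(g)$ be the mass of low walks above $(t,g)$. Give each arc $PQ$ the *weight* $\tilde{\mathbb E}\max(N(P)-N(Q),0)$. We claim that $U_t(g)$ is the weight of some curve from $(0,i)$ to $(t,g)$.

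For $t=0$, take the vertical curve. If $g$ is inactive in step $t$, then $U_t(g)=U_{t-1}(g)$, and we append a horizontal arc of weight zero.

Suppose $g$ is active. Let $\alpha$ and $\beta$ be the low masses at $g-\frac12$ and $g+\frac12$ before the step, and let $\nu$ be the total mass at $g+\frac12$ after it. The low mass at $g+\frac12$ after the step is $\min(\alpha+\beta,\ \beta+u,\ \nu)$. Indeed, it is $\beta+\min(\alpha,u)$ if $\beta\le\nu-u$, and $\min(\alpha+\beta,\nu)$ otherwise. Hence
$$U_t(g)=\min\{U_t(g-1),\ \ U_{t-1}(g)+u,\ \ U_t(g+1)+\nu\}.$$
The three arcs entering $(t,g)$ have weights $0,u,\nu$ respectively, which proves the claim.

Finally, the mean of $N(Q)-N(P)$ on an arc is determined by the laws of the positions. So it equals $m(Q)-m(P)$ for our random walk too. The identity $|z|=2\max(z,0)-z$ now turns the claim about weights into the statement about lengths. □

From now on, $D$ refers to this random walk. Note that
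$$D(i,j)\ge|m(6,j)-m(0,i)|,\quad\text{with equality when }|i-j|\text{ is large}.\tag{4}$$

**Lemma 5.** *Suppose some random closed pair, taking finitely many values, has a function $D^*$ with $D^*\le D$ everywhere and $D^*=D$ when $|i-j|$ is large. Then $\tilde{\mathbb E}f\ge\min f$.*

*Proof.* Let $A(r,s)$ be the minimum, over walks starting at $r$, of the cost plus $K|s_6-s|$. Take $K$ so large that $A\ge\min f$ on closed pairs. We claim that
$$A(r,s)+A(r',s')\le A(r,s')+A(r',s)\qquad(r<r',\ s<s').\tag{5}$$
Take optimal walks for the two terms on the right. If they meet, exchange their tails and targets. If they swap order without meeting, they cross one active level in opposite directions. In that case replace these crossings by stays, and exchange tails and targets. If they keep their order, exchange only the targets. None of these operations increases the total, which proves (5).

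The mass of walks with endpoints $(r,s)$ is half of
$$D(r+\tfrac12,s-\tfrac12)+D(r-\tfrac12,s+\tfrac12)-D(r-\tfrac12,s-\tfrac12)-D(r+\tfrac12,s+\tfrac12),$$
and likewise for $D^*$. Write $\mathbb E^*$ for expectation over the closed pair. Summation by parts shows that $2(\mathbb EA-\mathbb E^*A)$ equals
$$\sum_{(i,j)}(D-D^*)(i,j)\Big(A(i-\tfrac12,j+\tfrac12)+A(i+\tfrac12,j-\tfrac12)-A(i-\tfrac12,j-\tfrac12)-A(i+\tfrac12,j+\tfrac12)\Big).$$
The sum is over pairs modulo $(4,4)$ and has finitely many non-zero terms. Each is non-negative by (5). Therefore $\tilde{\mathbb E}f\ge\mathbb EA\ge\mathbb E^*A\ge\min f$. □

### 7.4 A Bound for Two Curves

**Lemma 6.** *Two curves from time 0 to time 6, starting at levels $i$ and $i'$, have total length at least 1 in each of the following cases:*

*(a) $\kappa=1$, and they end at levels $-i$ and $4-i'$ respectively;*

*(b) $\kappa=-1$, and they end at levels $i'+b$ and $i+b+4$ respectively, where $b\equiv2\pmod4$.*

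*Proof.* Move points $P$ and $P'$ along the two curves, taking vertical arcs one at a time and horizontal arcs together. Let $Z_0,\dots,Z_\ell$ be the successive values of $N(P')-N(P)$, as functions of the configuration. Any two consecutive ones together involve at most three variables. So the total length is at least $\sum_k\tilde{\mathbb E}|Z_k-Z_{k-1}|$. In both cases, closedness gives $Z_\ell=1-Z_0$.

The level of $P'$ minus that of $P$ goes from $i'-i$ to $4-(i'-i)$, changing by at most 1 per move. So at some moment it equals 2. At that moment $Z_k$ indicates whether a translate is adjacent to the level between $P$ and $P'$. This is a function $Y$ of a *single* variable.

Each triangle inequality among $Z_{k-1},Z_k,Y$ therefore involves at most four variables. Summing these inequalities on either side of that moment gives
$$\sum_k\tilde{\mathbb E}|Z_k-Z_{k-1}|\ \ge\ \tilde{\mathbb E}\big(|Z_0-Y|+|1-Z_0-Y|\big)\ \ge\ \tilde{\mathbb E}|2Z_0-1|\ \ge\ 1,$$
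since $Z_0$ is an integer. □

## 8 Proof of Proposition 3 for $\kappa=1$

By Lemmas 4 and 6, $D(i,-i)+D(i',4-i')\ge1$ for all $i,i'$. Hence there is $a\in[0,1]$ such that
$$D(i,-i)\ge a,\qquad D(i,4-i)\ge1-a\qquad\text{for all }i.\tag{6}$$
The laws of $s_6$ and $-s_0$ agree modulo 4. So we may choose the constant in $m$ to make $m(6,-g)=-m(0,g)$ for all $g$. At time $t$, let position $r$ *own* the interval $[m(t,r-\frac12),m(t,r+\frac12)]$.

Tile $\mathbb R$ by intervals of length $a$ centered at the points of $\mathbb Z$, and intervals of length $1-a$ centered at the points of $\mathbb Z+\frac12$. Let $R$ reflect each tile about its center. For $\xi$ uniform in $[0,1]$, let $r$ own $\xi$ at time 0, and let $s$ own $R(\xi)$ at time 6. Since $R(\xi)\equiv-\xi\pmod1$, the pair $(r,s)$ is almost surely closed.

Put $\alpha=m(0,i)$ and $\beta=m(6,j)$. Then $D^*(i,j)$ is the measure of the set of $\xi\in\mathbb R$ satisfying exactly one of $\xi<\alpha$ and $R(\xi)<\beta$.

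If $\alpha$ and $\beta$ lie in no common tile, this measure is $|\alpha-\beta|$. By (4) it is at most $D(i,j)$, with equality when $|i-j|$ is large.

Suppose they lie in a tile with center $c$ and length $\ell$. Then the measure is $\ell-|\alpha+\beta-2c|$. The level $j'=8c-i$ has $m(6,j')=2c-\alpha$, and $D(i,j')\ge\ell$ by (6) and periodicity. Moving $j'$ to $j$ changes $D$ by at most the mass between those levels, so
$$D(i,j)\ge\ell-|\beta-(2c-\alpha)|=D^*(i,j).$$
Lemma 5 completes the proof. □

## 9 Proof of Proposition 3 for $\kappa=-1$

Here $s_{t+6}-s_t$ does not depend on $t$, and by (3) it equals $\sum_{t=1}^6(-1)^tx_tx_{t+1}$. Write its value under $\tilde{\mathbb E}$ as $b+4\rho$, with $b\equiv2\pmod4$ and $0\le\rho<1$. Then
$$w(x)=\frac14\Big(\sum_{t=1}^6(-1)^tx_tx_{t+1}-b\Big)$$
is an integer, $\tilde{\mathbb E}w=\rho$, and $N(t+6,g+b)=N(t,g)-w$.

Arc lengths are invariant under the shifts $(6,b)$ and $(0,4)$. The quotient of the grid by these shifts is a finite graph, with four points at each of six times. A closed curve in it has *type* $(k,n)$ if its lift has displacement $k(6,b)+n(0,4)$. Along such a lift, $N$ changes by $n-kw$.

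**Lemma 7.** *A closed curve of type $(k,n)$ has length at least $n(1-\rho)+(k-n)\rho$.*

### 9.1 Closing Up the Walks

We first deduce the proposition. Lemma 7 says precisely that the following system of difference constraints has no negative cycle:
$$\psi(P)-\psi(Q)\le d(P,Q)\quad\text{for every arc }PQ,$$
$$\psi(t,g+4)=\psi(t,g)+2\rho-1,\qquad\psi(t+6,g+b)=\psi(t,g)-\rho .$$
Let $\psi$ be a solution. For a position $r$, let $\mu_r$ be its mass at time 0, and put $\delta_r=\psi(0,r+\frac12)-\psi(0,r-\frac12)$. The vertical arcs give $|\delta_r|\le\mu_r$.

Give mass $(\mu_r-\delta_r)/2$ to the closed pair $(r,r+b)$, and mass $(\mu_r+\delta_r)/2$ to the closed pair $(r,r+b+4)$. Over one period the total mass is 1, and pairs of the second kind have mass $\rho$.

If $i\le j\le i+4$, then $D^*(i,j+b)$ counts pairs of the first kind with $i<r<j$, and pairs of the second kind with $j-4<r<i$. Hence
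$$D^*(i,j+b)=\psi(0,i)-\psi(0,j)+\rho=\psi(0,i)-\psi(6,j+b).$$
This is at most the length of any curve from $(0,i)$ to $(6,j+b)$. By Lemma 4, it is at most $D(i,j+b)$.

For all other $j$, the difference $N(6,j+b)-N(0,i)$ is non-negative on all our pairs or non-positive on all of them. So $D^*(i,j+b)=|m(6,j+b)-m(0,i)|$, and (4) applies. Lemma 5 now gives the proposition. □

### 9.2 Proof of Lemma 7

Suppose some closed curve violates the bound. Choose one with the fewest horizontal arcs at active levels and, subject to that, the fewest arcs. The bound is additive in the type, so this curve visits no point of the quotient twice.

Moreover, no active horizontal arc is followed by a vertical arc. Otherwise we could make the vertical move first, and then move horizontally at an inactive level. By the triangle inequality, this would not increase the length.

The length is at least $|n-k\rho|$, which implies the bound if $n\le0$ or $n\ge k$. There are four points at each time, so $k\le4$. If $k=4$, every point is entered horizontally. There are then no vertical arcs, so the curve closes after two rounds, a contradiction. Type $(2,1)$ is Lemma 6(b), applied to the two rounds of the curve.

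We are left with $k=3$ and $n\in\{1,2\}$. Put $\eta=3-2n\in\{\pm1\}$.

**The unused level.** In step $t$, the lifts of the curve use all levels modulo 4 except one, say $v_t$. A vertical arc at time $t$ can only go from $v_{t+1}$ to $v_t$. If there is none, then $v_{t+1}\equiv v_t$.

Choose representatives so that $\varepsilon_t=v_{t+1}-v_t\in\{0,\pm1\}$. The sequence $\varepsilon_t$ has period 6. Its sum over a period is $-(3b+4n)$, which is $2\eta$ modulo 12. The sum has absolute value at most 6, so
$$\varepsilon_1+\dots+\varepsilon_6=2\eta.\tag{7}$$

Let $\sigma_t$ be the spin of $v_t$ if $v_t$ is active in step $t$, and let $\sigma_t=0$ otherwise. If $\varepsilon_t=0$, exactly one of $\sigma_t,\sigma_{t+1}$ is zero. If $\varepsilon_t\ne0$, neither is zero, since the horizontal arc preceding the vertical one is inactive. In both cases, as in (3),
$$\varepsilon_t=(-1)^t\sigma_t\sigma_{t+1}.\tag{8}$$

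The sum of $|N(P)-N(Q)|$ over the arcs of the curve is
$$L(x)=\sum_{t=1}^6\Big([x_t\ne\sigma_t]\,[x_{t-1}\ne x_{t+1}]+[x_t=\sigma_t]\,[x_{t+1}=\sigma_{t+1}]\Big).$$
For every configuration, $L\ge|n-3w|\ge n+\eta w$, because $w$ is an integer. Thus $F=L-n-\eta w$ is non-negative. The bound we want is $\tilde{\mathbb E}F\ge0$, and we obtain it from Lemma 2.

**Choosing the variables to clamp.** We claim that some $j$ satisfies
$$\sigma_j\ne0,\qquad\sigma_{j+3}\ne0,\qquad S_j:=\varepsilon_j+\varepsilon_{j+1}+\varepsilon_{j+2}=\eta.\tag{9}$$
If no $\sigma_t$ vanishes, then the $S_j$ are odd, consecutive ones differ by at most 2, and $S_j+S_{j+3}=2\eta$. So one of them equals $\eta$.

Suppose instead that $\sigma_t=0$. Then $\varepsilon_{t-1}=\varepsilon_t=0$ and $\sigma_{t\pm1}\ne0$. If $\varepsilon_{t+1}=\eta$, take $j=t-1$. If $\varepsilon_{t-2}=\eta$, take $j=t-2$. Otherwise (7) forces $\varepsilon_{t+1}=0$ and $\varepsilon_{t+2}=\eta$. The first gives $\sigma_{t+2}=0$ and the second gives $\sigma_{t+2}\neq0$, which is impossible.

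**Clamping.** Clamp $x_j$ and $x_{j+3}$. Every three consecutive variables include one of them, up to sign. So $F$ becomes a pairwise model on the 4-cycle $x_{j+1},x_{j+2},x_{j+4},x_{j+5}$.

If $x_j=\sigma_j$, the edge between $x_{j+1}$ and $x_{j+5}=-x_{j-1}$ vanishes. If $x_{j+3}=\sigma_{j+3}$, the edge between $x_{j+2}$ and $x_{j+4}$ vanishes. Otherwise $x_j=-\sigma_j$ and $x_{j+3}=-\sigma_{j+3}$. By (8) and (9), four times the coefficient of $x_{j+1}x_{j+2}$ is then
$$\sigma_{j+1}x_j+\sigma_{j+1}\sigma_{j+2}+\sigma_{j+2}x_{j+3}-(-1)^{j+1}\eta=(-1)^{j+1}(S_j-\eta)=0 .$$

Every assignment to the clamped variables therefore leaves a forest, which is balanced. Lemma 2 gives $\tilde{\mathbb E}F\ge\min F\ge0$, contradicting the choice of the curve. □
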